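# How Slowly the Group Sparse Additive Machine Learns an Additive Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The group sparse additive machine (GroupSAM) is known to learn at a polynomial rate when its hinge approximation error decays polynomially. We ask whether this condition can be replaced by the hypothesis that motivates the model: the Bayes rule is the sign of an additive function. Consider monotone components, a bounded input density, Sobolev kernels, and a polynomial regularization parameter in the range of the existing theory. For two groups and noiseless labels, the answer is yes. For three groups, we construct fixed noiseless distributions with uniform inputs and $C^\infty$ components on which GroupSAM converges arbitrarily slowly, and we determine its rate on each up to constants. For every sufficiently small positive label noise, another such example keeps the excess error above an absolute constant. Clipping the loss restores a uniform noiseless rate, which is $(\log n)^{-2}$ up to a factor $(\log\log n)^2$. The last result follows from an approximation theorem. For any fixed number $d\ge3$ of independent groups, the worst-case magnitude needed to reproduce an additive classifier with unit margin on a set of probability $1-\varepsilon$ is $\exp(\varepsilon^{-1/2+o(1)})$.

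## 1 Introduction

An additive classifier assigns a score to each group of variables and thresholds the sum. Kernel and spline versions trained with the hinge loss were studied in [5, 19]. Chen, Wang, Deng and Huang [4] introduced GroupSAM, which penalizes the kernel coefficients group by group. They proved a polynomial bound on its excess misclassification error and left lower bounds open.

Their theorem assumes a noise condition, a capacity condition and an approximation condition. The last requires additive functions of moderate norm to approach the Bayes *hinge* risk. It is natural to hope that a smooth additive decision boundary would suffice instead, perhaps at a slower rate. This paper determines how much of the theorem survives that change. There are two main contributions.

- **Lower bounds for GroupSAM.** With three uniform inputs and Sobolev kernels, GroupSAM can converge arbitrarily slowly, even when the labels are the signs of a function in its own RKHS. On one explicit example its error has order $(\log\log n)^{-3}$. An arbitrarily small label noise can cause a constant excess error, and this extends to every nonnegative convex calibrated loss.
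- **The exact exponent for margin approximation.** For fixed $d\ge3$ independent groups, magnitude $\exp(O(\varepsilon^{-1/2}\log(1/\varepsilon)))$ always suffices for unit margin with probability $1-\varepsilon$. Magnitude $\exp(\Omega(\varepsilon^{-1/2}))$ can be necessary. Consequently a clipped version of GroupSAM is worst-case optimal, up to $(\log\log n)^2$, among methods that return polynomially bounded additive functions with nontrivial margin.

Two lines of earlier work are closest. The first concerns failures of convex losses. Long and Servedio [14] showed that random label noise can defeat them on specially chosen finitely supported distributions; see also [3]. Awasthi et al. [1] proved inconsistency of the hinge loss under bounded noise. For halfspaces with well-behaved inputs, however, logistic regression has worst-case error $\tilde\Theta(\sqrt{\mathrm{OPT}})$ [9, 11], which vanishes with the noise level OPT. We show that additive models have no such guarantee, even on the uniform cube.

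The second concerns low-weight approximation of threshold functions [16, 8, 6]. For uniform binary inputs, weights quasipolynomial in $1/\varepsilon$ suffice [6]. Our lower bound shows that this does not extend to general independent groups. For those, discretization and the classical determinant argument [15] give $\exp(O_d(1/\varepsilon))$. We reduce the exponent of $1/\varepsilon$ to the optimal value $1/2$.

Table 1: Worst-case behavior for monotone additive boundaries with bounded input density, Sobolev kernels, fixed $d$, and $\lambda$ as in (3).

| | $d=2$ | $d\ge3$ |
|---|---|---|
| GroupSAM, no noise | polynomial rate | error $\ge c_0$ |
| GroupSAM, small flip rate $\gamma>0$, $n\to\infty$ | $O(\sqrt\gamma)$ | excess error $\ge c_0$ |
| Clipped GroupSAM, no noise | polynomial rate | $(\log n)^{-2+o(1)}$ |
| Magnitude needed for unit margin | $O(1/\varepsilon)$ | $\exp(\varepsilon^{-1/2+o(1)})$ |

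Section 2 fixes the setting, Section 3 states the results and outlines the arguments, and Section 4 concludes. Complete proofs are in the supplementary material.

## 2 Group sparse additive machine and additive boundaries

Except in Theorem 3, the input space is $[0,1]^d$, $d$ is fixed, and each coordinate forms a group. The sample $\mathbf z=\{(X_i,Y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ with Bayes rule $f_c$. We put $\mathrm{sgn}(0)=1$ and write
$$\mathcal R(\mathrm{sgn}f)=P(Y\ne\mathrm{sgn}f(X)),\qquad \mathcal E(f)=E(1-Yf(X))_+ .$$
The empirical hinge risk is $\mathcal E_{\mathbf z}$. Let $\pi_M$ denote clipping to $[-M,M]$, and let $\pi=\pi_1$. For $M\ge1$,
$$\mathcal R(\mathrm{sgn}f)\le\mathcal E(\pi f)\le\mathcal E(\pi_Mf)\le\mathcal E(f).$$

Given Mercer kernels $K^{(j)}$ on $[0,1]$, let $\mathcal H$ consist of the sums $g=\sum_jg^{(j)}(x_j)$ with $g^{(j)}\in\mathcal H_{K^{(j)}}$. For a given decomposition, write $\|g\|=\sum_j\|g^{(j)}\|_{K^{(j)}}$. Put $f_\alpha(x)=\sum_{j,i}\alpha_i^{(j)}K^{(j)}(X_{ij},x_j)$. For fixed weights $\tau_j>0$, GroupSAM returns any $f_{\mathbf z}=f_\alpha$ minimizing
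$$\mathcal E_{\mathbf z}(f_\alpha)+\lambda\sum_j\tau_j\|\alpha^{(j)}\|_2. \tag{1}$$
*Clipped GroupSAM* uses the truncated hinge loss [18]. It returns any global minimizer $\hat f_{\mathbf z}$ of the nonconvex objective
$$\mathcal E_{\mathbf z}(\pi f_\alpha)+\lambda\sum_j\tau_j\|\alpha^{(j)}\|_2. \tag{2}$$

For $B\ge1$, let $\mathcal P_d(B)$ be the class of distributions whose input density is at most $B$ and whose labels are $Y=\mathrm{sgn}\sum_ju_j(X_j)$, with each $u_j$ monotone.

All our examples have the same form. For a nonnegative increasing function $u$, let $\rho_{u,\gamma}$ have uniform inputs and Bayes rule
$$f_c(x)=\mathrm{sgn}\big(u(x_1)+u(x_2)-u(x_3)\big),$$
with labels flipped independently with probability $\gamma<1/2$. Then $\rho_{u,0}\in\mathcal P_d(1)$. Each $\rho_{u,\gamma}$ satisfies the noise condition of [4] (their Assumption A) with the best exponent, $q=\infty$.

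## 3 Generalization error bounds

We keep the capacity condition of [4] and its label.

**Assumption B.** The kernels are bounded. For some $s\in(0,2)$ and $c_s>0$, the unit ball of each $\mathcal H_{K^{(j)}}$ has log covering number at most $c_s\varepsilon^{-s}$ at every radius $\varepsilon$, in every empirical $L^2$ metric.

Throughout we take
$$\lambda=n^{-\theta},\qquad -\frac12<\theta<\frac{2-s}{2s}. \tag{3}$$
This includes every $\theta$ for which Theorem 1 of [4] gives a positive exponent.

Assumption C of [4] requires, for some $\beta>0$,
$$D(\eta):=\inf_{g\in\mathcal H}\Big\{\mathcal E(g)-\mathcal E(f_c)+\eta\sum_j\tau_j\|g^{(j)}\|_{K^{(j)}}^2\Big\}=O(\eta^\beta).$$
We do not impose it. Some of our results use a condition on the kernels alone.

**Assumption D.** For some integer $r\ge1$, $C^r[0,1]$ embeds continuously in each $\mathcal H_{K^{(j)}}$.

Sobolev kernels of order $r$ satisfy Assumptions B and D with $s=1/r$.

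Call $u\in C^\infty[0,1]$ *flat* if $u(0)=0$, if $0<u<1$ and $u'>0$ on $(0,1]$, and if
$$\frac{t\,u'(t)}{u(t)\log(1/u(t))}\to\infty\quad\text{as }t\downarrow0. \tag{4}$$

**Theorem 1** *Let $d\ge3$, and let Assumptions B and D and (3) hold. Let $u$ be flat, $\rho=\rho_{u,0}$ and $t_n=u^{-1}(1/n)$. There is an absolute constant $c_0>0$ such that, almost surely, for all large $n$,*
$$c_0t_n^3\le\mathcal R(\mathrm{sgn}f_{\mathbf z})-\mathcal R(f_c)\le t_n^3 .$$
*For $u(t)=\exp(-e^{1/t})$, we have $t_n=1/\log\log n$. For every sequence $a_n\to0$, some flat $u$ satisfies $c_0t_n^3\ge a_n$ for all large $n$.*

The next theorem uses analytic components and also covers Gaussian kernels.

**Theorem 2** *Let $d\ge3$, let Assumption B and (3) hold, and suppose that the constant $1$ lies in the uniform closure of $\mathcal H$. Let $\rho=\rho_{u,\gamma}$ with $u(t)=e^{Lt}$ and $0\le\gamma\le1/100$. There are absolute constants $c_0,C_0>0$, and an $n_0$ independent of $L$ and $\gamma$, with the following properties.*

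*(a) If $n\ge n_0$ and $L\ge C_0(\theta+1)\log n$, then $\mathcal R(\mathrm{sgn}f_{\mathbf z})-\mathcal R(f_c)\ge c_0$ with confidence $1-n^{-2}$.*

*(b) If $\gamma>0$ and $L\ge C_0\log(1/\gamma)$ are fixed, then almost surely $\mathcal R(\mathrm{sgn}f_{\mathbf z})-\mathcal R(f_c)\ge c_0$ for all large $n$.*

Another convex loss does not remove this floor.

**Corollary 1** *Let $d\ge3$, and let $\ell:\mathbb R\to[0,\infty)$ be convex and differentiable at $0$, with $\ell'(0)<0$. There are $c,C>0$ depending only on $\ell$ such that the following holds for $\rho_{u,\gamma}$ with $u(t)=e^{Lt}$, $0<\gamma\le c$ and $L\ge C\log(1/\gamma)$. Every measurable additive $f$ with*
$$E\ell(Yf(X))\le\inf_{t\in\mathbb R}E\ell(Yt)+c$$
*has excess misclassification error at least $c$.*

We now turn to the obstruction that remains without convexity.

**Theorem 3** *(a) Let $X_1,\dots,X_d$ be independent, with values in arbitrary measurable spaces. Let $f_c=\mathrm{sgn}\sum_ju_j(x_j)$ with real measurable $u_j$, and let $0<\varepsilon<1/2$. There are step functions $\psi_j$ on $\mathbb R$, each with at most $5d/\varepsilon$ pieces, such that $f=\sum_j\psi_j\circ u_j$ satisfies*
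$$P(f_cf<1)\le\varepsilon,\qquad \sum_j\|\psi_j\|_\infty\le\exp\big(Cd^{5/2}\varepsilon^{-1/2}\log(d/\varepsilon)\big).$$
*(b) For $d\ge3$ and all small $\varepsilon$, there is a distribution in $\mathcal P_d(1)$ for which every additive $f$ with $P(f_cf<1)\le\varepsilon$ has $\|f\|_\infty\ge\exp(c\varepsilon^{-1/2})$.*

*The constants $c,C>0$ are absolute.*

**Theorem 4** *Let $d\ge3$, and let Assumptions B and D and (3) hold.*

*(a) There is $C$ such that, for all large $n$ and every $\rho\in\mathcal P_d(B)$, with confidence $1-n^{-2}$,*
$$\mathcal R(\mathrm{sgn}\hat f_{\mathbf z})\le\mathcal E(\pi\hat f_{\mathbf z})\le C\Big(\frac{\log\log n}{\log n}\Big)^2 .$$
*(b) Fix $A>0$ and $\zeta\in(0,1)$. There is $c>0$ such that, for each large $n$, some $\rho\in\mathcal P_d(1)$ has the following property. Every additive $f$ with $\|f\|_\infty\le n^A$ and $\mathcal E(\pi f)\le1-\zeta$ satisfies $\mathcal R(\mathrm{sgn}f)\ge c/\log^2n$. With $A=\theta+1$, this applies to $\hat f_{\mathbf z}$ with confidence $1-n^{-2}$.*

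Two elementary facts put these results in context: three groups are necessary, and the class $\mathcal P_d(B)$ is not hard to learn.

**Proposition 1** *(a) Let $d=2$, and let Assumptions B and D and (3) hold. Every $\rho\in\mathcal P_2(B)$ satisfies Assumption C with $\beta=1/(6r+3)$. If its labels are flipped with probability $\gamma\in[0,1/2)$, then for large $n$ both (1) and (2) have error at most $C(\sqrt\gamma+n^{-c})$ with confidence $1-n^{-2}$. Here $c,C>0$ do not depend on $\rho$ or $\gamma$.*

*(b) For any fixed $d$ and $\rho\in\mathcal P_d(B)$, with confidence $1-n^{-2}$, every monotone additive classifier that fits the sample has error $O(\sqrt{\log n/n})$. Such a classifier can be found by solving $2^d$ linear programs.*

We relate these results to earlier work in three respects.

*1) Compared with the theory of additive machines.* Our examples violate Assumption C, so they do not contradict [4]. They show that it cannot be replaced by the requirement that $f_c$ be the sign of an element of $\mathcal H$. The consistency theorem of [5] concerns the best additive hinge risk. By Corollary 1, attaining that risk can leave a constant classification error.

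*2) Compared with general slow-rate theorems.* Every learning rule is arbitrarily slow on some distribution [7]. Theorem 1 instead holds inside a class that linear programming learns uniformly at a polynomial rate.

*3) Compared with related proof techniques.* Forcing weights to double is a classical device, used for example for the ODD-MAX-BIT function [2]. We make it work under a product measure in three variables. Our upper bound borrows the idea of inferring signs from comparisons with a random sample [12, 13], and uses the half-integrality of systems with two variables per constraint [10]. The additional idea is to allow two unsampled variables in each comparison, which squares the failure probability.

**Proof sketches**

The first ingredient transfers bounds from a comparison function to the estimators. It plays the role of the stepping stone argument in [17, 4].

**Proposition 2** *Under Assumption B and (3), there are $\omega\in(0,1)$ and $n_0$, independent of $\rho$, such that the following holds for $n\ge n_0$. Both $f_{\mathbf z}$ and $\hat f_{\mathbf z}$ are bounded by $n^{\theta+1}$. For each nonrandom $g\in\mathcal H$ with $\|g\|\le n^\omega$, with confidence $1-n^{-2}$,*
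$$\mathcal E(\pi_{n^\omega}f_{\mathbf z})\le\mathcal E(g)+n^{-\omega},\qquad \mathcal E(\pi\hat f_{\mathbf z})\le\mathcal E(\pi g)+n^{-\omega}.$$

The second ingredient is deterministic. Call $y:[0,1]^d\to\{-1,1\}$ a *max rule of width $h$* if
$$y=1\ \text{ when }x_3\le\max(x_1,x_2),\qquad y=-1\ \text{ when }x_3\ge\max(x_1,x_2)+h.$$
The Bayes rule of $\rho_{u,\gamma}$ has this form whenever $u(t+h)>2u(t)$ for all $t\in[0,1-h]$. For $u(t)=e^{Lt}$, we can take $h=1/L$.

**Proposition 3** *For each $\zeta\in(0,1)$ there are $c>0$ and $W_0$ with the following property. Let the input be uniform on $[0,1]^d$, $d\ge3$. Let $W\ge W_0$, let $y$ be a max rule of width $h\le c/\log W$, and let $f$ be additive with $P(|f|>W)\le W^{-1/2}$.*

*(i) If $E(1-y\,\pi f)_+\le1-\zeta$, then $P(yf<0)\ge c/\log^2W$.*

*(ii) If $E(1-y\,\pi_Mf)_+\le1-\zeta$ for some $M\ge\log^4W$, then $P(yf<0)\ge c$.*

An accurate additive classifier for a max rule must grow geometrically from one interval to the next. Only $O(\log W)$ growth steps are available, which gives (i). Under the hinge loss, an interruption after many growth steps is too expensive. The first interruption must therefore come early, on a box of constant volume, which gives (ii). Theorem 1 applies (ii) to a cube of side about $t_n$.

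## 4 Conclusion

For two groups with monotone components and noiseless labels, the polynomial guarantee for GroupSAM follows from the structure of the boundary. For three groups, this structure gives no rate at all. Clipping the loss recovers $(\log n)^{-2+o(1)}$, and polynomially bounded additive functions with nontrivial margin cannot do better in the worst case.

The constants $c_0$ from our proofs are very small and have not been optimized. We do not treat regularization parameters outside (3), or the best exponent when Assumption C does hold. The logarithmic factor in Theorem 3(a), and its dependence on $d$, remain open.

# Supplementary Material

## A Technical proofs

### A.1 Hypothesis and sample error estimates

**Proof of Proposition 2.** Put $a=\theta+1/2\in(0,1/s)$ and $\mu=\lambda/\sqrt n=n^{-a}$. Comparison with $\alpha=0$ shows that the penalty of either minimizer is at most $1$. Each kernel matrix has operator norm $O(n)$. Hence both estimators satisfy $\|f\|\le C\sqrt n/\lambda=Cn^a$, which gives the uniform bound.

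Fix $j$. Let $\mathbf K$ be the kernel matrix and $\mathbf g$ the vector of sample values of $g^{(j)}$. Projecting $g^{(j)}$ onto the span of the kernel sections shows that $\mathbf g=\mathbf K^{1/2}v$ with $\|v\|_2\le\|g^{(j)}\|_{K^{(j)}}$. Set $\alpha^{(j)}=(\mathbf K+n\mu I)^{-1}\mathbf g$. Since $\sqrt t/(t+n\mu)\le1/(2\sqrt{n\mu})$ for $t\ge0$,
$$n^{-1/2}\|\mathbf g-\mathbf K\alpha^{(j)}\|_2=\lambda\|\alpha^{(j)}\|_2\le\tfrac12\sqrt\mu\,\|g^{(j)}\|_{K^{(j)}}.$$
Both losses are 1-Lipschitz, so comparison with this $\alpha$ gives
$$\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(g)+Cn^{\omega-a/2},\qquad \mathcal E_{\mathbf z}(\pi\hat f_{\mathbf z})\le\mathcal E_{\mathbf z}(\pi g)+Cn^{\omega-a/2}.$$

By Assumption B, the ball $\{\|f\|\le Cn^a\}$ has log covering number at most $C(n^a/\varepsilon)^s$. Let $M\in\{1,n^\omega\}$. Dudley's entropy bound and the bounded differences inequality give, with confidence $1-n^{-2}/4$,
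$$\sup_{\|f\|\le Cn^a}|\mathcal E(\pi_Mf)-\mathcal E_{\mathbf z}(\pi_Mf)|\le CM\Big(n^{-(1-as)/2}+\sqrt{\log n/n}\Big).$$
By Hoeffding's inequality, the empirical risks of $g$ and $\pi g$ each exceed their expectations by at most $Cn^\omega\sqrt{\log n/n}$, with the same confidence. Finally, $\mathcal E_{\mathbf z}(\pi_Mf)\le\mathcal E_{\mathbf z}(f)$. If $0<\omega<\min\{a,1-as\}/4$, every error term is $o(n^{-\omega})$. $\square$

### A.2 Approximation error: lower estimate

**Proof of Proposition 3.** All constants depend only on $\zeta$, and $W_0$ is taken large.

Condition on $x_4,\dots,x_d$. By Markov's inequality, on a set of slices of measure at least $\zeta/4$, the relevant loss is at most $1-\zeta/2$ and $P(|f|>W)\le4W^{-1/2}/\zeta$. It suffices to work on one such slice. There,
$$f=a(x_1)+b(x_2)-w(x_3),\qquad E|\pi f|\ge E[y\,\pi f]\ge\zeta/2.$$

Put $\sigma=\zeta/100$, $J=[0,\sigma]$ and $N=2\lceil3\log W\rceil$. By the choice of $c$ we may assume $h\le\sigma/(9N)$. Moving constants into $w$, we arrange that $0$ is a median of both $a$ and $b$ on $J$. Let $\epsilon=P(yf<0)$. We may assume $\epsilon<\sigma^3/8$, since otherwise both conclusions hold.

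*Step 1: a positive starting value.* Let $w_0$ be a median of $w$ on $K_0=[1-2\sigma,1-\sigma]$. On each of the following product sets we have $yf<0$.

| $x_1$ | $x_2$ | $x_3$ |
|---|---|---|
| $J\cap\{a\ge0\}$ | $J\cap\{b\ge0\}$ | $[2\sigma,1]\cap\{w<0\}$ $(*)$ |
| $[3\sigma,1]\cap\{a<0\}$ $(*)$ | $J\cap\{b\le0\}$ | $[2\sigma,3\sigma]\cap\{w\ge0\}$ |
| $[0,1-3\sigma]\cap\{a>w_0\}$ $(*)$ | $J\cap\{b\ge0\}$ | $K_0\cap\{w\le w_0\}$ |
| $[1-4\sigma,1-3\sigma]\cap\{a\le w_0\}$ | $J\cap\{b\le0\}$ | $[0,1-4\sigma]\cap\{w>w_0\}$ $(*)$ |

In each row, the two unmarked sets have length at least $\sigma/2$, either by the definition of a median or by the preceding row. Hence each marked set has length less than $\sigma/2$. The same holds with $a$ and $b$ exchanged.

Thus each of $a,b,w$ lies in $[0,w_0]$ outside a set of length $8\sigma$. It follows that $w_0\ge0$ and $\zeta/2\le E|\pi f|\le2w_0+24\sigma$. Therefore $w_0\ge\zeta/8$.

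*Step 2: growth or error.* Take $\delta_1\ge\dots\ge\delta_N\ge\sigma/(9N)$ with $3\sum_k\delta_k\le\sigma$. Starting at $1-\sigma$, lay out successively, for $k=1,\dots,N$, an interval $I_k$, a gap, and an interval $K_k$, each of length $\delta_k$. Let $a_k,b_k$ be medians of $a,b$ on $I_k$, and let $w_k$ be a median of $w$ on $K_k$.

On any box, $f$ is at most the sum of the medians of its three components on at least one eighth of the box. It is also at least that sum on at least one eighth. Applied to $J\times J\times K_k$, this and the tail bound give $w_k\le W$, because $\sigma^2\delta_k/8>4W^{-1/2}/\zeta$. We also have
$$(3/2)^{N/2}w_0>W. \tag{5}$$

The three boxes
$$I_k\times J\times K_{k-1},\qquad J\times I_k\times K_{k-1},\qquad I_k\times I_k\times K_k$$
have labels $+1,+1,-1$ and volumes at least $\delta_k^3$. Boxes for different $k$ are disjoint up to null sets. Their median values, multiplied by their labels, are
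$$a_k-w_{k-1},\qquad b_k-w_{k-1},\qquad w_k-a_k-b_k.$$
These sum to $w_k-2w_{k-1}$. Call $k$ *slow* if $w_{k-1}>0$ and $w_k<\frac32w_{k-1}$. For slow $k$, one of the three values is below $-w_{k-1}/6$. So within these boxes,
$$yf<-w_{k-1}/6\quad\text{on a set of volume at least }\delta_k^3/8. \tag{6}$$

*Step 3: proof of (i).* Take all $\delta_k$ equal to $\delta=\sigma/(9N)$. Suppose $w_k<w_{k-1}$ for some $k$. The boxes $I_k\times J\times K_{k-1}$ and $I_k\times J\times K_k$ have labels $+1$ and $-1$, and their signed median values sum to $w_k-w_{k-1}<0$. Thus $\epsilon\ge\sigma\delta^2/8$.

Otherwise $(w_k)$ is nondecreasing. By (5), at least $N/2$ indices are slow, and (6) gives $\epsilon\ge N\delta^3/16$. In both cases $\epsilon\ge c/\log^2W$.

*Step 4: proof of (ii).* Take $\delta_k=\frac\sigma9(k^{-2}+N^{-1})$. By (5) there is a first slow index $k$, and it satisfies $w_{k-1}\ge(3/2)^{k-1}\zeta/8$. The loss is at most $1$, so (6) implies
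$$\frac{\delta_k^3}{8}\min\Big\{M,\ \frac{\zeta}{48}\Big(\frac32\Big)^{k-1}\Big\}\le1.$$
Since $M\ge\log^4W$ and $\delta_k\ge\sigma/(9N)$, we have $M\delta_k^3/8>1$. The minimum is therefore its second entry. Using $\delta_k\ge\sigma/(9k^2)$, we obtain $(3/2)^k\le Ck^6$. Hence $k\le k_0(\zeta)$, and (6) gives $\epsilon\ge(\sigma/(9k_0^2))^3/8$. $\square$

### A.3 Approximation error: upper estimate

Let $V$ be a finite set and $Z\subset V$. Let $\mathcal L_Z$ be the set of linear forms on $\mathbb R^V$ with coefficients in $\{0,\pm1\}$ and at most two nonzero coefficients outside $Z$.

**Lemma 1** *For every $u\in\mathbb R^V$ there is $v\in\mathbb R^V$ with $\|v\|_\infty\le(6|V|^2)^{|Z|+1}$ such that, for all $\ell\in\mathcal L_Z$,*
$$\ell(u)\ge0\Rightarrow\ell(v)\ge0,\qquad \ell(u)>0\Rightarrow\ell(v)\ge1.$$

**Proof.** These requirements define a polyhedron containing all large multiples of $u$. It contains no line, because $\mathcal L_Z$ includes the coordinate forms and their negatives. Let $v$ be a vertex. It solves a nonsingular system
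$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\begin{pmatrix}v_{V\setminus Z}\\v_Z\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix}$$
whose rows lie in $\mathcal L_Z$ and whose right side has entries in $\{0,1\}$. Order the rows so that the square block $A_{11}$ is nonsingular.

We claim that $A_{11}^{-1}$ has entries in $\{0,\pm\frac12,\pm1\}$. Deleting row $i$ of $A_{11}$ leaves a one-dimensional kernel, defined by equations $z_p=0$ or $z_p=\pm z_{p'}$. Replacing each nonzero coordinate by its sign preserves these equations. So the kernel is spanned by a vector $\chi$ with entries in $\{0,\pm1\}$. Column $i$ of the inverse is $\chi/(A_{11}\chi)_i$, and the denominator is $\pm1$ or $\pm2$. This proves the claim.

Elimination gives
$$2(A_{22}-A_{21}A_{11}^{-1}A_{12})v_Z=2(b_2-A_{21}A_{11}^{-1}b_1).$$
This is a nonsingular integer system. Its entries are at most $2+4|V|\le6|V|$ in absolute value, since each row of $A_{21}$ has at most two nonzero entries. By Cramer's rule,
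$$\|v_Z\|_\infty\le|Z|!\,(6|V|)^{|Z|}\le(6|V|^2)^{|Z|}.$$
Substituting into $v_{V\setminus Z}=A_{11}^{-1}(b_1-A_{12}v_Z)$ increases this bound by a factor of at most $2|V|^2$. $\square$

Now let $V$ be the disjoint union of $V_1,\dots,V_d$. For $x\in\prod_jV_j$, write $\ell_x(v)=\sum_jv_{x_j}$.

**Lemma 2** *Let $x$ have independent coordinates, and suppose $\ell_x(u)$ never vanishes. For every integer $N\ge1$ there is $v$ with $\|v\|_\infty\le(6|V|^2)^{dN}$ and*
$$P\big(\mathrm{sgn}(\ell_x(u))\,\ell_x(v)<1\big)\le2d^3/N^2.$$

**Proof.** For each $Z\subset V$, fix $v(Z)$ from Lemma 1. For each $j$, draw $N$ copies $\xi_{j1},\dots,\xi_{jN}$ of the $j$-th coordinate and a uniform index $i_j\in[N]$, all independently. For $p\in[N]^d$, write $\ell_p$ for the form of the point $(\xi_{jp_j})_j$. Put
$$x=(\xi_{ji_j})_j,\qquad Z=\{\xi_{jl}:1\le j\le d,\ l\ne i_j\}.$$
Then $x$ has the required law, $x$ is independent of $Z$, and $|Z|+1\le dN$. It suffices to bound the failure probability of $v(Z)$ in this joint experiment.

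For $0\le k\le d$, consider the $p\in[N]^d$ with $\ell_p(u)>0$ and $p_j=i_j$ for all $j>k$. If there are any, let $p^k$ minimize $\ell_p(u)$ among them, with ties broken lexicographically. Both the existence and the value of $p^k$ depend only on $\xi$ and $i_{k+1},\dots,i_d$.

Suppose $\ell_x(u)>0$. Then all $p^k$ exist, $p^0=i$, and
$$\ell_x=\ell_{p^d}+\sum_{k=1}^d(\ell_{p^{k-1}}-\ell_{p^k}). \tag{7}$$
At $u$, the first term is positive and every difference is nonnegative. If all these forms belong to $\mathcal L_Z$, Lemma 1 gives $\ell_x(v(Z))\ge1$.

Every form in (7) has coefficients in $\{0,\pm1\}$. The $k$-th difference involves only groups $j\le k$. Group $j$ contributes at most one variable outside $Z$, and only if $i_j\in\{p_j^{k-1},p_j^k\}$. So the difference lies outside $\mathcal L_Z$ only if this coincidence occurs for at least two indices $j<k$.

Given $\xi$ and $i_k,\dots,i_d$, these coincidences are independent, each with probability at most $2/N$. Likewise, $\ell_{p^d}\notin\mathcal L_Z$ requires $i_j=p_j^d$ for three indices. The probability that $\ell_x(u)>0$ and $\ell_x(v(Z))<1$ is therefore at most
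$$\sum_{k=1}^d\binom{k-1}{2}\frac4{N^2}+\binom d3\frac1{N^3}\le\binom d3\frac5{N^2}.$$
Since $\mathcal L_Z=-\mathcal L_Z$, the same argument handles $\ell_x(u)<0$. Finally, $10\binom d3\le2d^3$. $\square$

### A.4 Proofs of the main results

**Proof of Theorem 1.** Put $\phi=\log(1/u)$, and define $\bar t=\bar t_n$ by $u(\bar t)=n^{-\omega/2}$. By (4),
$$A_n:=\inf_{0<t\le\bar t}\frac{t|\phi'(t)|}{\phi(t)}\to\infty.$$
Integrating from $t_n$ to $\bar t$ gives $0\le A_n\log(\bar t/t_n)\le\log(2/\omega)$, so $\bar t/t_n\to1$. Condition (4) also gives $\phi(t)\ge1/t$ near $0$. Hence $\bar t\ge t_n\ge1/\log n$ for large $n$.

Let $F=u(x_1)+u(x_2)-u(x_3)$ and $g=1+n^{3\omega/4}F$. By Assumption D, $\|g\|\le n^\omega$ for large $n$. The hinge loss of $g$ is at most $2$, and it vanishes unless $-2n^{-3\omega/4}<F<0$.

This event implies $x_3>\max(x_1,x_2)$, so its part with $x_3\le\bar t$ has volume at most $\bar t^3/3$. The ratio $u'/u$ is bounded away from zero on $(0,1]$, so $u'\ge cn^{-\omega/2}$ on $[\bar t,1]$. The remaining part therefore has volume $O(n^{-\omega/4})$.

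By Proposition 2 and the Borel–Cantelli lemma, almost surely for all large $n$,
$$\mathcal E(\pi_{n^\omega}f_{\mathbf z})\le\tfrac23\bar t^3+O(n^{-\omega/4})\le0.7\,\bar t^3\le t_n^3. \tag{8}$$
This proves the upper bound.

For the lower bound, restrict to $[0,\bar t]^3\times[0,1]^{d-3}$ and rescale to the unit cube. On $(0,\bar t]$ we have $|\phi'|\ge A_n\phi(\bar t)/\bar t$. So the rescaled label is a max rule of width
$$h=\frac1{A_n\phi(\bar t)}=o(1/\log n).$$
By (8), the average loss of $\pi_{n^\omega}f_{\mathbf z}$ on this region is at most $0.7$. Apply Proposition 3(ii) with $\zeta=0.3$, $W=n^{\theta+1}$ and $M=n^\omega$. An absolute fraction of the region is misclassified, and its volume is at least $t_n^3$.

It remains to construct the flat functions. Let $v(t)=\exp(-e^{1/t})$ for $t>0$ and $v(t)=0$ otherwise. This function is smooth, and its ratio in (4) equals $1/t$. For positive integers $b_1<b_2<\cdots$, put
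$$u=\sum_{k\ge1}v_k,\qquad v_k(t)=v(t-2^{-k})^{b_k}.$$
Since $v\le1/15$ on $(-\infty,1]$, we have $\|v_k\|_{C^l}\le C_lb_k^l15^{-b_k}$ for every $l$. Thus $u$ is smooth, $u(0)=0$, and $0<u<1$ on $(0,1]$. Wherever $v_k>0$,
$$v_k'\ge t^{-2}v_k\log(1/v_k)\ge t^{-2}v_k\log(1/u).$$
Summing proves $u'>0$ on $(0,1]$, and proves (4).

Finally, $u(2^{-k})\le2\cdot15^{-b_{k+1}}$, so $t_n\ge2^{-k}$ whenever $n\le15^{b_{k+1}}/2$. Choose $b_{k+1}$ so large that this range contains every $n$ with $a_n>c_08^{-k-1}$. Then $c_0t_n^3\ge a_n$ for all large $n$. $\square$

For the noisy examples, let $\mathcal E_0(f)=E(1-f_cf)_+$. Conditioning on $x$ gives
$$\mathcal E(f)\ge(1-\gamma)\mathcal E_0(f),\qquad \mathcal E(f)\ge\gamma E|f|,\qquad \mathcal R(\mathrm{sgn}f)-\mathcal R(f_c)\ge(1-2\gamma)P(f_cf<0). \tag{9}$$

**Proof of Theorem 2.** Since $P(f_c=-1)\le1/3$, we have $\mathcal E(1)\le\frac23(1+\gamma)$. Fix $g\in\mathcal H$ with $\|g-1\|_\infty\le1/200$, and let $M=n^\omega$. For large $n$, Proposition 2 gives $\mathcal E(\pi_Mf_{\mathbf z})\le0.69$ with confidence $1-n^{-2}$. By (9), $\mathcal E_0(\pi_Mf_{\mathbf z})\le0.7$.

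For (a), apply Proposition 3(ii) with $W=n^{\theta+1}$ and $h=1/L$, and then use (9).

For (b), take $W=\max\{W_0,\gamma^{-2}\}$. Once $M\ge\max\{W,\log^4W\}$, (9) gives
$$P(|f_{\mathbf z}|>W)\le\frac{E|\pi_Mf_{\mathbf z}|}{W}\le\frac1{\gamma W}\le W^{-1/2}.$$
Proposition 3(ii), (9) and the Borel–Cantelli lemma finish the proof. $\square$

**Proof of Corollary 1.** The hypotheses force $\ell(0)>0$. After rescaling the loss and its argument, we may assume $\ell(0)=1$ and $\ell'(0)=-1$. Convexity then gives $\ell(t)\ge(1-t)_+$.

For $\gamma\le1/100$ we have $EY\ge1/4$. Hence $E\ell(Yt)\le1-t/4+o(t)$ as $t\downarrow0$, uniformly in $L$ and $\gamma$. So some constant has risk at most $1-3\zeta$, where $\zeta>0$ depends only on $\ell$.

For small enough $c$, it follows that $\mathcal E(f)\le1-2\zeta$. By (9), $\mathcal E_0(f)\le1-\zeta$ and $E|f|\le1/\gamma$. Apply Proposition 3(ii) with $W=\max\{W_0,\gamma^{-2}\}$, and then (9). $\square$

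**Proof of Theorem 3.** (a) Let $m=\lceil2d/\varepsilon\rceil$ and $U_j=u_j(X_j)$. The quantiles of $U_j$ at levels $1/m,\dots,(m-1)/m$ split $\mathbb R$ into at most $2m-1\le5d/\varepsilon$ pieces. Each piece is a single point or an open interval of probability at most $1/m$.

One coordinate at a time, replace $U_j$ by a fixed representative of its piece. The sign of the sum can change only if minus the sum of the other coordinates lies in the same open piece as $U_j$. By independence, this has probability at most $1/m$. The total probability of a change is thus at most $\varepsilon/2$.

Let $V_j$ be the set of pieces for $U_j$, and let $u\in\mathbb R^V$ list the representatives. Adding a small positive constant on $V_1$ removes zero sums without changing any sign. Apply Lemma 2 with $N=\lceil2d^{3/2}\varepsilon^{-1/2}\rceil$, so that its failure probability is at most $\varepsilon/2$. On each piece, let $\psi_j$ equal the corresponding entry of $v$. Since $|V|\le5d^2/\varepsilon$, the bound $d(6|V|^2)^{dN}$ has the stated form.

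(b) Take $c$ from Proposition 3 with $\zeta=1/2$. Put $\log W=\frac12\sqrt{c/\varepsilon}$, and use $\rho_{u,0}$ with $u(t)=e^{Lt}$ and $L=c^{-1}\log W$. If $P(f_cf<1)\le\varepsilon$, then $\mathcal E(\pi f)\le2\varepsilon\le1/2$. If also $\|f\|_\infty\le W$, Proposition 3(i) gives $P(f_cf<0)\ge4\varepsilon$, a contradiction. $\square$

The remaining proofs use one smoothing fact. Suppose a step function on $[0,1]$ has at most $k$ jumps and is bounded by $W$. Extend it by constants and mollify at width $\delta\le1$. The result is bounded by $W$, has $C^r$ norm $O(W\delta^{-r})$, and differs from the original on a set of length at most $2k\delta$.

**Proof of Theorem 4.** (a) Apply Theorem 3(a) under the uniform distribution. Since $u_j$ is monotone, $\psi_j\circ u_j$ has at most $5d/\varepsilon$ jumps. Smoothing at width $\varepsilon^2$ gives $g\in\mathcal H$ with
$$\mathcal E(\pi g)\le2B(1+10d^2)\varepsilon,\qquad \|g\|\le\exp\big(C\varepsilon^{-1/2}\log(1/\varepsilon)\big).$$
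Take $\varepsilon=C'(\log\log n/\log n)^2$ with $C'$ large. Then $\|g\|\le n^\omega$, and Proposition 2 applies.

(b) Use $u(t)=e^{Lt}$ with $L=\log^2n$, and apply Proposition 3(i) with $W=n^A$. Part (a) and Proposition 2 verify the hypotheses for $\hat f_{\mathbf z}$. $\square$

**Proof of Proposition 1.** (a) Write $f_c=\mathrm{sgn}(u(x_1)-v(x_2))$, and let $\Phi(t)$ be the length of $\{v\le t\}$. For an integer $N\ge1$, set
$$F=2\lfloor N\Phi(u)\rfloor-2\lfloor N\Phi(v)\rfloor+1.$$
If $u\ge v$, then $F\ge1$. If $u<v$, then either $F\le-1$, or $F=1$ and $\Phi(v)<\Phi(u)+1/N$. For fixed $x_1$, this last case has length at most $1/N$. Indeed, $\{\Phi(v)\le\Phi(u)+1/N\}$ has length at most $\Phi(u)+1/N$, and it contains $\{v\le u\}$, which has length $\Phi(u)$.

Also $|F|\le2N+1$. Smoothing both components at width $N^{-3}$ therefore gives $g$ with
$$\mathcal E(g)\le C(N^{-1}+\gamma N),\qquad \|g\|\le CN^{3r+1}.$$
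For $\gamma=0$, the choice $N\asymp\eta^{-1/(6r+3)}$ bounds $D(\eta)$. For the error bound, apply Proposition 2 with $N\asymp\min\{\gamma^{-1/2},n^{\omega/(3r+2)}\}$.

(b) This is a standard bracketing argument. Divide the cube into $m^d$ equal cells, with $m\ge2$. Given the directions of monotonicity, the signs at the grid vertices determine the classifier on all but $dm^{d-1}$ cells. This holds because each diagonal chain of cells contains at most one sign change.

The vertex patterns come from halfspaces in dimension $d(m+1)$. By Sauer's lemma, there are at most $\exp(C_dm\log m)$ of them. A union bound over patterns and directions shows that, with confidence $1-n^{-2}$, every such classifier fitting the sample has error at most
$$\frac{Bd}{m}+\frac{C_d(m\log m+\log n)}{n}.$$
Take $m\asymp\sqrt{n/\log n}$.

To find such a classifier, fix the directions and impose monotonicity and $Y_i\sum_ju_j(X_{ij})\ge1$ on the unknown sample values. These constraints are linear. For the true directions they are feasible, after shifting and scaling the true components. Any solution extends monotonically to $[0,1]$. $\square$
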